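\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pmin}{\Phi_n^{\min}}

\title{What a truncation index estimates: Diophantine limits for two-stage finite-mixture representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proper species sampling process can be written as an average of finite random measures over a latent truncation index $K$. For the geometric process, the finite measure gives weight $1/K$ to each of $K$ atoms. We ask what the index estimates when the data come from a finite mixture with $m$ components and weights $p$. For smooth, strongly identifiable kernels the answer depends on the arithmetic of $p$. (i) If the sample shares one index and $p$ is rational, $K$ converges to the least common denominator of the weights. For irrational $p$ it follows their simultaneous rational approximations. For almost every $p$ it grows like $n^{(m-1)/(3m-1)+o(1)}$, and the posterior contracts at the exact rate $n^{-m/(3m-1)+o(1)}$. For random $p$ we obtain the limit law of $K$ in terms of a random lattice. (ii) If each observation has its own index, the geometric parameter converges to the largest $v$ for which the weights $v(1-v)^{j-1}$ can be split into $m$ groups with sums $p_1,\dots,p_m$. This determines the exact constant in the logarithmic growth of the number of clusters.
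\end{abstract}

\noindent{\small\textbf{Keywords:} Bayesian nonparametrics; continued fractions; geometric weights; number of components; posterior contraction; random lattice.}

\section{Introduction}

Mixtures with a discrete random mixing measure are the standard Bayesian tool for density estimation and clustering when the number of subpopulations is unknown. Most priors in use are proper \emph{species sampling processes} (SSPs). These are random probability measures $G=\sum_{j\ge1}w_j\delta_{\theta_j}$ whose atoms are i.i.d.\ from a diffuse law $G_0$ and independent of the weights \citep{Pitman1996}. Building on the slice sampler of \citet{Kalli2011}, \citet{Mena2025} showed that every such $G$ is an average of finite measures $G_K^\star$, carried by its first $K$ atoms, over an explicit law for the truncation index $K$.

Their simplest example is the geometric process of \citet{Fuentes2010}, for which
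\begin{equation}\label{eq:rep}
G=\sum_{j\ge1}v(1-v)^{j-1}\delta_{\theta_j}=\sum_{k\ge1}k\,v^2(1-v)^{k-1}\,G_k^\star,
\qquad G_k^\star=\frac1k\sum_{j=1}^k\delta_{\theta_j},
\end{equation}
with $v\sim\mathrm{Beta}(a_0,b_0)$. Given a kernel $f(x\mid\theta)$, write $f_G=\int f(\cdot\mid\theta)\,G(\mathrm d\theta)$. The index can be attached to a sample $\boldsymbol x=(x_i)_{i=1}^n$ in two ways.

{\bf Case A (one shared index).} Draw $K$ and the atoms once, and let the observations be i.i.d.\ from $f_{G_K^\star}$. This is the model obtained when a two-stage finite draw is itself used as the mixing measure.

{\bf Case B (one index per observation).} Given $v$ and the atoms, draw independent indices $k_i$, and draw $x_i$ from $f_{G^\star_{k_i}}$. This is exactly the geometric SSP mixture.

\citet{Mena2025} fit Case B, and \citet{Mena2026} point out that Case A is a different model. The first paper also warns that neither the index nor the number $c_n$ of occupied clusters should be read as the number $m$ of components of a true finite mixture. This leaves open what these quantities do estimate.

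Existing theory does not answer the question. With a prior on the number of components, that number is consistently estimated when the weights have a suitable density on the simplex \citep{Nobile1994,Guha2021,Miller2023}. In \eqref{eq:rep} they have none. \citet{Cai2021} show that the number of components diverges when the truth can be approximated but not attained, without determining how it diverges. For Dirichlet process mixtures $c_n$ is inconsistent \citep{MillerHarrison2014}, and \citet{Ascolani2026} places it between two multiples of $\log n$ when the concentration parameter is large enough. For geometric weights, the prior growth of $c_n$ is known \citep{DeBlasi2022}, and posterior over-clustering has been observed numerically \citep{DeBlasi2020,Mena2025}. To our knowledge, the posterior limits have not been identified in either case.

We show that both are determined by arithmetic properties of the true weights $p=(p_1,\dots,p_m)$. In Case A the index estimates a \emph{denominator}. For rational $p$ it converges to the least common denominator. For irrational $p$ it solves a penalized problem of simultaneous Diophantine approximation (Theorem~\ref{thm:shared}). This yields matching upper and lower bounds for $K$ and for the contraction rate (Corollary~\ref{cor:rates}), and a limit law (Theorem~\ref{thm:lattice}). For example, if two weights are in the golden ratio, then with posterior probability tending to one $K$ is a Fibonacci number of order $(n/\log n)^{1/5}$, and the $L^1$ error has exact order $(\log n/n)^{2/5}$.

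In Case B the model estimates a \emph{base of numeration}. The parameter $v$ converges to the largest value $v_\ast$ for which $p$ has an expansion in the weights $v(1-v)^{j-1}$. Both $c_n$ and $\max_ik_i$ are asymptotic to $\log n/|\log(1-v_\ast)|$, and the error is $O(\log n/\sqrt n)$ (Theorem~\ref{thm:individual}). Thus, for almost every $p$, sharing the index costs a power of $n$ in both accuracy and model size.

\section{From likelihoods to local moments}

The observations are i.i.d.\ from $f_P$, where $P=\sum_{l=1}^mp_l\delta_{\vartheta_l}$, $m\ge2$ and all $p_l>0$. We write $\E$ for expectation over $x\sim f_P$. Our first assumption concerns the parameter space.
\begin{itemize}
\item[(A1)] $\Theta\subset\R^d$ is compact and convex, and $\vartheta_1,\dots,\vartheta_m$ are distinct interior points. The law $G_0$ has a density on $\Theta$ that is bounded away from $0$ and $\infty$.
\end{itemize}
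Let $\HH$ be the Sobolev Hilbert space of order $d+3$ on the interior of $\Theta$. It embeds continuously in $C^3(\Theta)$, so finite signed measures belong to its dual, whose norm we denote by $\|\cdot\|_*$. Put $\psi_x=f(x\mid\cdot)/f_P(x)$.
\begin{itemize}
\item[(A2)] The kernel is positive and jointly measurable, $\psi_x\in\HH$ for every $x$, and $\E[H^4]<\infty$, where $H(x)=1+\|\psi_x\|_\HH+\sup_\theta1/\psi_x(\theta)$.
\item[(A3)] If $T\in\HH^*$ and $T\psi_x=0$ for almost every $x$, then $T=0$.
\end{itemize}
The normal location kernel with known covariance satisfies both conditions in every dimension. Indeed, $H(x)\le e^{C(1+|x|)}$, and a compactly supported distribution whose convolution with a Gaussian vanishes is zero, by Fourier transformation. The Poisson kernel with $\Theta\subset(0,\infty)$ also satisfies them, by the same bound on $H$ and the density of polynomials in $\HH$. Assumptions (A1)--(A3) are in force throughout.

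Constants $c,C>0$ may change from line to line. They may depend on the model and on $P$, but not on $n$, $k$, $G$ or the data. We write $A\asymp B$ for $cB\le A\le CB$. A statement holds \emph{a posteriori} if, for almost every data sequence, its posterior probability $\Pi(\cdot\mid\boldsymbol x)$ tends to one.

Partition $\Theta$ into the Voronoi cells $V_l$ of the points $\vartheta_l$, and let $\rho(\theta)=\min_l|\theta-\vartheta_l|$. For a probability measure $G$ on $\Theta$ define
\[
u_l=G(V_l)-p_l,\qquad b_l=\int_{V_l}(\theta-\vartheta_l)\,\mathrm dG,\qquad
\Sigma_l=\int_{V_l}(\theta-\vartheta_l)(\theta-\vartheta_l)^\top\mathrm dG,
\]
together with $S(G)=\int\rho^2\,\mathrm dG$ and $D(G)=|u|+\sum_l|b_l|+S(G)$. Let
\[
T_{u,b,\Sigma}\,\phi=\sum_{l=1}^m\Big\{u_l\phi(\vartheta_l)+b_l\cdot\nabla\phi(\vartheta_l)+\tfrac12\operatorname{tr}\big(\Sigma_l\nabla^2\phi(\vartheta_l)\big)\Big\}.
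\]
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|G-P-T_{u,b,\Sigma}\|_*\le C\int\rho^3\,\mathrm dG .
\end{equation}
Finally, put $r_G(x)=f_G(x)/f_P(x)-1=(G-P)\psi_x$ and
\[
\KL(G)=-\E\log(1+r_G),\qquad \ell_n(G)=\sum_{i=1}^n\log\{1+r_G(x_i)\}.
\]

The next two lemmas are uniform in the number of atoms. For location kernels, the main inequality in the first is due to \citet{Gassiat2014}, and \citet{Ascolani2026} applies it to Dirichlet process mixtures. We include a short proof under our assumptions.

\begin{lemma}\label{lem:geometry}
Uniformly over probability measures $G,G'$ on $\Theta$,
\begin{gather}
D(G)\asymp\|G-P\|_*\asymp\|f_G-f_P\|_1\asymp\KL(G)^{1/2},\label{eq:equiv}\\
\KL(G)=\tfrac12\E[r_G^2]+O\big(D(G)^3\big),\label{eq:quad}\\
|\KL(G)-\KL(G')|\le C\{D(G)+D(G')\}\,\|G-G'\|_*.\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $\|G-P\|_*\le CD(G)$. For the converse, let $\phi_0=\prod_l|\theta-\vartheta_l|^2$. Since $\phi_0\ge c\rho^2$, we have $S(G)\le C(G-P)\phi_0$. Let $\chi_l$ be smooth, equal to $1$ near $\vartheta_l$ and to $0$ near the other true atoms. Applying $G-P$ to $\chi_l$ and to the coordinates of $(\theta-\vartheta_l)\chi_l$ returns $u_l$ and $b_l$ up to $O(S(G))$. Hence there is a finite set $\mathcal F\subset\HH$ such that
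\begin{equation}\label{eq:tests}
D(G)\le C\sum_{\phi\in\mathcal F}|(G-P)\phi|\le C\|G-P\|_*.
\end{equation}
Suppose that $\E|r_{G_t}|/D(G_t)\to0$ along some sequence. The bounded sequence $(G_t-P)/D(G_t)$ has a weak limit point $T\in\HH^*$, which is nonzero by \eqref{eq:tests}. Fatou's lemma gives $\E|T\psi_x|=0$, contradicting (A3). With Pinsker's inequality, this proves $cD(G)\le\|f_G-f_P\|_1\le\{2\KL(G)\}^{1/2}$.

Next, write
\begin{equation}\label{eq:beta}
r-\log(1+r)=r^2\beta(r),\qquad\beta(r)=\int_0^1\frac{s\,\mathrm ds}{1+sr}.
\end{equation}
Since $\E r_G=0$, we have $\KL(G)=\E[r_G^2\beta(r_G)]$. Also $|r_G|\le H\|G-P\|_*$, and $1+sr_G\ge1/H$ for $s\in[0,1]$. Thus $\beta(r_G)\le H$, which completes \eqref{eq:equiv}, and $|\beta(r_G)-\frac12|\le H|r_G|$, which gives \eqref{eq:quad}. The derivative of $r-\log(1+r)$ is $r/(1+r)$, so the mean value theorem gives \eqref{eq:lip}.
\end{proof}

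\begin{lemma}\label{lem:lik}
For almost every data sequence and every $\eta>0$, the following hold for all large $n$, simultaneously for all $G$:
\begin{gather}
|\ell_n(G)+n\KL(G)|\le\eta\,n\KL(G)+C_\eta\log\log n,\label{eq:lik}\\
\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\frac{f(x_i\mid\theta)}{f_G(x_i)}-1\Big|\le CD(G)+\eta.\label{eq:ratio}
\end{gather}
\end{lemma}

\begin{proof}
The variables $\psi_{x_i}-1$ are i.i.d., centered and square integrable in the separable Hilbert space $\HH$. By the law of the iterated logarithm \citep[Chapter~8]{LedouxTalagrand1991}, their sum $Z_n$ eventually satisfies $\|Z_n\|_\HH\le C(n\log\log n)^{1/2}$. Moreover, $\sum_ir_G(x_i)=(G-P)Z_n$.

Consider the functions $x\mapsto(T\psi_x)^2\beta(r_G(x))$ with $\|T\|_*\le1$. They are bounded by $H^3$ and depend continuously on $(T,G)$, which ranges over a compact metrizable space for the weak topologies. Such a class obeys the uniform strong law \citep[Example~19.8]{vanderVaart1998}. By \eqref{eq:beta}, uniformly in $G$,
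\[
\ell_n(G)=-n\KL(G)+O\big((n\log\log n)^{1/2}\|G-P\|_*\big)+o\big(n\|G-P\|_*^2\big).
\]
Now \eqref{eq:equiv} and Young's inequality give \eqref{eq:lik}. The $i$th summand in \eqref{eq:ratio} differs from $\psi_{x_i}(\theta)$ by at most $CH(x_i)^3\|G-P\|_*$. Hence \eqref{eq:ratio} follows from the strong law and $Z_n/n\to0$.
\end{proof}

Given the weights $\boldsymbol w$, the atoms $\boldsymbol\theta$ and the data, the allocations $z_i$ are independent, and $z_i=j$ has probability $w_jf(x_i\mid\theta_j)/f_G(x_i)$. Let $n_j=\#\{i:z_i=j\}$, so that $c_n=\#\{j:n_j>0\}$. If $n$ is large and $D(G)$ is small, \eqref{eq:ratio} shows that for every $j$
\begin{equation}\label{eq:alloc}
\sum_{i=1}^n\Pi(z_i=j\mid\boldsymbol w,\boldsymbol\theta,\boldsymbol x)\le2nw_j,
\qquad
\Pi(n_j=0\mid\boldsymbol w,\boldsymbol\theta,\boldsymbol x)\le e^{-nw_j/2}.
\end{equation}

We also need two elementary estimates for the prior. Let $\Pi_{\boldsymbol w}$ be the law of $\sum_jw_j\delta_{\theta_j}$ for fixed weights and i.i.d.\ atoms from $G_0$.

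\begin{lemma}\label{lem:prior}
\begin{enumerate}
\item Let $\boldsymbol w$ and $\boldsymbol w'$ be nonincreasing probability sequences with $\sum_{h\le j}w_h\le\sum_{h\le j}w_h'$ for all $j$. Then, for $t>0$,
\[
\int e^{-tS(G)}\,\Pi_{\boldsymbol w}(\mathrm dG)\le\prod_{j:\,w_j'>0}\min\big\{1,\;C(tw_j')^{-d/2}\big\}.
\]
\item Let $Y_1,\dots,Y_k$ be independent and uniform on cubes $[-\zeta_j,\zeta_j]^d$, with $\sum_j\zeta_j\le A$. Then $\PP(|\sum_jY_j|_\infty\le\tau)\ge(\tau/A)^d$ for $0<\tau\le A$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1)} The function $g(s)=\log\int e^{-s\rho^2}\mathrm dG_0$ is convex with bounded derivative, and $e^{g(s)}\le\min(1,Cs^{-d/2})$ by (A1). The logarithm of the left side is $\sum_jg(tw_j)$. Convexity and summation by parts give
\[
\sum_j\{g(tw_j')-g(tw_j)\}\ge t\sum_j\{g'(tw_j)-g'(tw_{j+1})\}\sum_{h\le j}(w_h'-w_h)\ge0 .
\]
\textbf{(2)} The coordinates of the sum are independent, and each has a symmetric unimodal density supported in $[-A,A]$.
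\end{proof}

\section{Posterior inference with a shared index}

We now study Case A. The prior $\pi$ of $K$ enters only through the bound $\pi(k)\ge e^{-Ck}$, which holds in \eqref{eq:rep} whether $v$ is fixed or random. The results apply to every $\pi$ satisfying this bound. Define
\[
\kappa_k=\min_{\theta_1,\dots,\theta_k\in\Theta}\KL(G_k^\star),\qquad
\Delta_k=\min_a|a-kp|,
\]
where, here and below, $a$ ranges over the vectors in $\Z^m$ with $\sum_la_l=k$. The sequence $\Delta_k$ is bounded, and it is small when $k$ is a good common denominator for $p$. Best equal-weight approximation in transport distances is studied by \citet{XuBerger2019}; we need its Kullback--Leibler counterpart.

By (A3), the quadratic form $Q(u,b,\Sigma)=\E[(T_{u,b,\Sigma}\psi_x)^2]$ is positive definite in $u$, $b$ and the symmetric matrices $\Sigma_l$. Put
\[
J(u)=\min\{Q(u,b,\Sigma):\ b_l\in\R^d,\ \Sigma_l\text{ positive semidefinite}\}.
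\]
The minimum is attained at some $(b,\Sigma)=O(|u|)$. The function $J$ is convex and continuous, $J(u)\asymp|u|^2$, and $J(tu)=t^2J(u)$ for $t>0$. It measures the part of an error in the weights that cannot be repaired by shifting and spreading the atoms.

\begin{proposition}\label{prop:kappa}
\begin{enumerate}
\item $\kappa_k\asymp\Delta_k^2/k^2$ for all $k\ge1$.
\item If $k$ is large enough and $\Delta_k$ is small enough, then
\[
\kappa_k=\frac{1+O(\Delta_k^{1/2})}{2k^2}\,\min_aJ(a-kp).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\omega=\Delta_k/k$.

\smallskip\noindent\textbf{(1)} The numbers $kG_k^\star(V_l)$ are integers, so $D(G_k^\star)\ge\omega$. A vector $a$ attaining $\Delta_k$ satisfies $a_l>kp_l-1$. Otherwise, moving one unit to coordinate $l$ from a coordinate with $a_{l'}>kp_{l'}$ would shorten $a-kp$. Hence $a_l\ge0$, and placing $a_l$ atoms at $\vartheta_l$ gives $D(G_k^\star)=\omega$. Now apply \eqref{eq:equiv}.

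\smallskip\noindent\textbf{(2)} If $D(G_k^\star)=O(\omega)$, then $\max_j\rho(\theta_j)^2\le kS(G_k^\star)=O(\Delta_k)$. By \eqref{eq:taylor} and \eqref{eq:quad}, the local moments of $G_k^\star$ then satisfy
\begin{equation}\label{eq:local}
2\KL(G_k^\star)=Q(u,b,\Sigma)+O(\Delta_k^{1/2}\omega^2).
\end{equation}
Applied to a measure attaining $\kappa_k$, this gives the lower bound.

For the upper bound, let $a$ minimize $J(a-kp)$, put $u=a/k-p$, and let $(b,\Sigma)$ attain $J(u)$. Then $u$, $b$ and $\Sigma$ are $O(\omega)$, and $a_l\ge2d+1$ because $k$ is large. Choose an orthonormal eigenbasis of $\Sigma_l$. For each basis vector $y$, with eigenvalue $\sigma$, place two atoms at $\vartheta_l\pm(k\sigma/2)^{1/2}y$. Place one atom at $\vartheta_l+kb_l$, and $a_l-2d-1$ atoms at $\vartheta_l$. All these atoms lie in $V_l$ because $\Delta_k$ is small. The resulting measure has local moments $u_l$, $b_l$ and $\Sigma_l+kb_lb_l^\top=\Sigma_l+O(\Delta_k\omega)$, so \eqref{eq:local} completes the proof.
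\end{proof}

A good denominator has a price in prior mass. Atoms that share a true component must lie within about $n^{-1/4}$ of it, as is familiar for overfitted mixtures of fixed size \citep{Chen1995,Rousseau2011}. For growing $k$ the right distance is $(k/n)^{1/4}$. Accordingly, set
\[
\lambda_n(k)=\frac d4\,k\log\frac nk,\qquad
\Phi_n(k)=n\kappa_k+\lambda_n(k),\qquad
\Pmin=\min_{1\le k\le\sqrt n}\Phi_n(k).
\]
Note that $\lambda_n(k)\asymp k\log n$ for $k\le\sqrt n$.

\begin{theorem}\label{thm:shared}
Consider Case A.
\begin{enumerate}
\item If $p\in\Q^m$ and $q$ is the least common denominator of its entries, then $K=q$ a posteriori.
\item If $p\notin\Q^m$, then for every $\varepsilon>0$, a posteriori, $K\le\sqrt n$ and
\begin{equation}\label{eq:main}
\Phi_n(K)\le n\KL(G_K^\star)+\lambda_n(K)\le(1+\varepsilon)\Pmin .
\end{equation}
\item In both cases, $c_n=K$ a posteriori.
\end{enumerate}
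\end{theorem}

The criterion $\Phi_n$ does not involve the data. To first order, the index is determined by $n$ and $P$ alone.

\begin{proof}
Let $\Pi_k$ be the law of $G_k^\star$ and put $M_n(k)=\int e^{\ell_n}\,\mathrm d\Pi_k$. The posterior of $K$ is proportional to $\pi(k)M_n(k)$. Fix $\eta\in(0,1/2)$ and a data sequence for which Lemma~\ref{lem:lik} holds, and let $n$ be large.

\smallskip\noindent{\it A lower bound.}
Let $k\le\sqrt n$, and let $\bar G=k^{-1}\sum_j\delta_{t_j}$ attain $\kappa_k$. Fix $\rho_0>0$ such that the balls of radius $2\rho_0$ about the true atoms lie in $\Theta$, and call $t_j$ remote if $\rho(t_j)>\rho_0$. The number $R$ of remote atoms is bounded, since
\[
R\le kS(\bar G)/\rho_0^2\le Ck\kappa_k^{1/2}\le C .
\]
Put $\zeta=(k/n)^{1/4}$. Let $B$ be the event that the displacements $y_j=\theta_j-t_j$ satisfy the following conditions:
\begin{itemize}
\item $|y_j|_\infty\le\zeta^2$ if $t_j$ is remote, and $|y_j|_\infty\le\zeta$ otherwise;
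\item for each $l$, the sum of the $y_j$ over the non-remote $t_j\in V_l$ has supremum norm at most $\zeta^2$.
\end{itemize}
By convexity, a small cube centered in $\Theta$ has at least a fixed fraction of its volume in $\Theta$. Hence (A1) and Lemma~\ref{lem:prior}(2) give $\Pi_k(B)\ge c^k\zeta^{d(k+R)}(\zeta/k)^{dm}$.

On $B$, expand $\phi(t_j+y_j)$ to first order, and replace $\nabla\phi(t_j)$ by $\nabla\phi(\vartheta_l)$ for the non-remote $t_j\in V_l$. This gives
\[
\|G_k^\star-\bar G\|_*\le C\Big\{\zeta^2+\frac\zeta k\sum_j\rho(t_j)\Big\}
\le C\big\{\zeta^2+\zeta S(\bar G)^{1/2}\big\}\le C\big(\zeta^2+\zeta\kappa_k^{1/4}\big).
\]
By \eqref{eq:lip} and Young's inequality,
\[
\KL(G_k^\star)-\kappa_k\le C\big(\kappa_k^{3/4}\zeta+\kappa_k^{1/2}\zeta^2+\kappa_k^{1/4}\zeta^3+\zeta^4\big)\le\eta\kappa_k+C_\eta k/n .
\]
Since $\zeta^{dk}=e^{-\lambda_n(k)}$, inequality \eqref{eq:lik} yields
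\begin{equation}\label{eq:lower}
M_n(k)\ge\big(\zeta^{R+m}k^{-m}\big)^d\exp\big\{-(1+\eta)^2n\kappa_k-\lambda_n(k)-C_\eta(k+\log\log n)\big\}.
\end{equation}

\smallskip\noindent{\it An upper bound.}
Let $1\le k_0\le k$ be integers. By \eqref{eq:equiv}, $\eta n\KL\ge c\eta nS^2\ge tS-k_0$, where $t=2(c\eta nk_0)^{1/2}$. Apply Lemma~\ref{lem:prior}(1) with $\boldsymbol w'$ uniform on $k_0$ labels to obtain
\begin{equation}\label{eq:upper}
\int e^{-\eta n\KL}\,\mathrm d\Pi_k\le e^{k_0}\big\{C(t/k_0)^{-d/2}\big\}^{k_0}\le\exp\{-\lambda_n(k_0)+C_\eta k_0\}.
\end{equation}
By \eqref{eq:lik}, $M_n(k)$ is at most $(\log n)^{C_\eta}$ times the left side.

\smallskip\noindent\textbf{(1)}
For $k=q$ we have $\bar G=P$ and $R=0$, so \eqref{eq:lower} gives $M_n(q)\ge n^{-d(q+m)/4-o(1)}$. Since $q\ge m$, it suffices to prove that $M_n(k)\le n^{-d(2q+1)/4+o(1)}$ uniformly in $k\ne q$.

For $k>2q$ this is \eqref{eq:upper} with $k_0=2q+1$. For $k<2q$ with $k\ne q$, we have $\kappa_k>0$, so $M_n(k)$ is exponentially small. Let $k=2q$. If $D(G_k^\star)\le s$, each of $\theta_2,\dots,\theta_k$ is within $(ks)^{1/2}$ of a true atom. Given these atoms, the bounds $|b_l|\le s$ confine $\theta_1$ to $m$ balls of radius $ks$. Thus $\Pi_k(D\le s)\le Cs^{d(k+1)/2}$, and so $\int e^{-cnD^2}\mathrm d\Pi_k\le Cn^{-d(2q+1)/4}$, as required.

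\smallskip\noindent\textbf{(2)}
Every $\kappa_k$ is now positive, so $\Pmin/\log n\to\infty$. Taking $k\asymp(n/\log n)^{1/3}$ and using $\kappa_k\le C/k^2$ gives
\begin{equation}\label{eq:worst}
\Pmin\le Cn^{1/3}(\log n)^{2/3}.
\end{equation}
A minimizer $k$ of $\Phi_n$ satisfies $k+\log n=o(\Pmin)$. By \eqref{eq:lower} and $\pi(k)\ge e^{-Ck}$, the normalizing constant $\sum_k\pi(k)M_n(k)$ is therefore at least $\exp\{-(1+4\eta)\Pmin\}$.

The indices $k>\sqrt n$ contribute at most $e^{-\sqrt n}$, by \eqref{eq:upper} with $k_0=\lfloor\sqrt n\rfloor$. This is negligible by \eqref{eq:worst}. For $k\le\sqrt n$, let $E_k$ be the event that $n\KL+\lambda_n(k)>(1+\varepsilon)\Pmin$. On $E_k$,
\[
\ell_n\le-(1-2\eta)\{(1+\varepsilon)\Pmin-\lambda_n(k)\}-\eta n\KL+C_\eta\log\log n .
\]
Use \eqref{eq:upper} with $k_0=k$, and note that $C_\eta k\le2\eta\lambda_n(k)$ for large $n$. We obtain
\[
\int_{E_k}e^{\ell_n}\,\mathrm d\Pi_k\le(\log n)^{C_\eta}\exp\{-(1-2\eta)(1+\varepsilon)\Pmin\}.
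\]
Sum against $\pi$, and choose $\eta$ with $(1-2\eta)(1+\varepsilon)>1+4\eta$. This proves the second inequality in \eqref{eq:main}. The first is the definition of $\kappa_K$.

\smallskip\noindent\textbf{(3)}
In both cases the normalizing constant is at least $e^{-o(n)}$. By \eqref{eq:lik}, $D(G_K^\star)$ is smaller than any fixed positive number a posteriori. Since also $K\le\sqrt n$, \eqref{eq:alloc} bounds the conditional probability of an empty component by $\sqrt n\,e^{-\sqrt n/2}$.
\end{proof}

\subsection{Rates and continued fractions}

Put $\nu=m-1$ and
\[
N=N_n=\Big(\frac{n}{\log n}\Big)^{\frac{m-1}{3m-1}},\qquad\text{so that}\qquad nN^{-2-2/\nu}=N\log n .
\]
The vector $p$ is \emph{badly approximable} if $\inf_kk^{1/\nu}\Delta_k>0$. For $m=2$ this means that $p_1$ is irrational with bounded partial quotients, which includes all quadratic irrationals. A weaker condition is
\begin{equation}\label{eq:generic}
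\inf_kk^{1/\nu+\eta}\Delta_k>0\qquad\text{for every }\eta>0 .
\end{equation}
It holds for Lebesgue-almost every $p$ by the Borel--Cantelli lemma. It also holds whenever $p_1,\dots,p_m$ are algebraic and linearly independent over $\Q$ \citep{Schmidt1970}.

\begin{corollary}\label{cor:rates}
In Case A with $p\notin\Q^m$, the following hold a posteriori.
\begin{enumerate}
\item $K\le C(n/\log n)^{1/3}$ and $\|f_{G_K^\star}-f_P\|_1\le C(\log n/n)^{1/3}$.
\item If $p$ is badly approximable, then
\[
K\asymp\Big(\frac n{\log n}\Big)^{\frac{m-1}{3m-1}},\qquad
\|f_{G_K^\star}-f_P\|_1\asymp\Big(\frac{\log n}n\Big)^{\frac m{3m-1}} .
\]
Under \eqref{eq:generic}, the same upper and lower bounds hold within a factor $n^\varepsilon$, for every $\varepsilon>0$.
\item If $m=2$ and $p$ is badly approximable, then $K$ is the denominator of a convergent or an intermediate fraction of the continued fraction of $p_1$.
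\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{(1)} Combine \eqref{eq:main}, \eqref{eq:worst} and \eqref{eq:equiv}.

\smallskip\noindent\textbf{(2)}
Dirichlet's approximation theorem provides $k\le N$ with $\Delta_k\le CN^{-1/\nu}$. Bad approximability forces $k\ge cN$, so $\Pmin\le CN\log n$ by Proposition~\ref{prop:kappa}(1). Then \eqref{eq:main} gives $K\le CN$ and
\[
cK^{-2-2/\nu}\le\kappa_K\le\KL(G_K^\star)\le CN^{-2-2/\nu}.
\]
Hence $K\asymp N$ and $\KL(G_K^\star)^{1/2}\asymp N^{-m/\nu}$. Under \eqref{eq:generic}, use $\Delta_k\ge c_\eta k^{-1/\nu-\eta}$ in the same two places. Each bound changes by a factor $n^{O(\eta)}$.

\smallskip\noindent\textbf{(3)}
Let $k\le\sqrt n$ satisfy $\Phi_n(k)\le(1+\varepsilon)\Pmin$, with $\varepsilon\le1$. As in (2), $k\asymp N$ and $\Delta_k\le C/N$, with constants independent of $\varepsilon$. Let $a$ minimize $J(a-kp)$, so that $|a_1-kp_1|\le C/N$.

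Suppose that a fraction $a_1'/k'$ with $k'<k$ equals $a_1/k$ or lies between $a_1/k$ and $p_1$. Then both $k'p_1$ and $(k-k')p_1$ are within $C/N$ of an integer, so $k'\ge cN$ and $k-k'\ge cN$. Proposition~\ref{prop:kappa}(2) and the homogeneity of $J$ give $\kappa_{k'}\le(1+o(1))\kappa_k$. On the other hand,
\[
\lambda_n(k)-\lambda_n(k')\ge cN\log n\ge c_1\Pmin
\]
for some $c_1>0$ independent of $\varepsilon$. If $\varepsilon<c_1$, this gives $\Phi_n(k')<\Pmin$ for large $n$, which is impossible.

Thus $a_1/k$ is in lowest terms, and no fraction with a smaller denominator separates it from $p_1$. On either side of $p_1$, the convergents and intermediate fractions form a monotone sequence that starts at $0$ or $1$ and tends to $p_1$. Consecutive terms $r/s$ and $r'/s'$ satisfy $|rs'-r's|=1$ \citep{Khinchin1964}. If $a_1/k$ lay strictly between them, then $k>s'$ and $r'/s'$ would separate it from $p_1$. Hence $a_1/k$ is a term of one of the two sequences.
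\end{proof}

\begin{remark}
The exponent $1/3$ in the error bound of (1) cannot be improved for general $p$. Let $m=2$ and let $p_1$ be a Liouville number, so that $\omega=|p_1-r/s|\to0$ along fractions with $s=\omega^{-o(1)}$. At $n=\lfloor1/(s\omega^3)\rfloor$ we have $\Pmin\le\Phi_n(s)\le C/(s\omega)$, so $K\le1/(2s\omega)$ a posteriori. A fraction with such a denominator either equals $r/s$ or is at least $2\omega$ away from it. Along this subsequence the error is therefore at least $c\omega=n^{-1/3-o(1)}$.
\end{remark}

\subsection{A limit law for the index}

To describe the index for typical weights, fix the true atoms and draw $p$ from any law with a density on the simplex. Assumptions (A2) and (A3) do not depend on the choice of positive weights. Write $J_p$ for $J$, and for $s>0$ and $y\in\R^{m-1}$ define
\[
F_p(s,y)=\frac{J_p\big(y,-\sum_ly_l\big)}{2s^2}+\gamma s,\qquad\gamma=\frac{dm}{2(3m-1)} .
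\]
Let $\Lambda$ be a random lattice of covolume one in $\R^m$, independent of $p$, with the $\mathrm{SL}_m(\R)$-invariant probability law.

\begin{theorem}\label{thm:lattice}
Almost surely, $F_p$ has a unique minimizer $(s_\ast,y_\ast)$ on $\Lambda\cap\{s>0\}$. Let $\hat k_n(p)$ be the smallest $k$ attaining $\Pmin$. Then, in Case A and under the joint law of $p$ and the data,
\[
\Pi\big(K=\hat k_n(p)\mid\boldsymbol x\big)\to1\ \text{ in probability},\qquad
\frac{\hat k_n(p)}{N_n}\to s_\ast\ \text{ in distribution}.
\]
The law of $s_\ast$ has no atoms.
\end{theorem}

Thus, at a given large sample size, the posterior is typically almost certain of a single value of $K$, although that value tends to infinity.

\begin{proof}
{\it Continuity.} Changing each $p_l$ by a factor in $[1/t,t]$ changes $f_P$, and hence $Q$ and $J_p$, by a factor in the same interval. So $F_p(s,y)$ is jointly continuous. Locally uniformly in $p$, each sublevel set of $F_p$ lies in a truncated cone $\{|y|\le Cs,\ s\le C\}$. This cone is compact, and its nonzero points have $s>0$. It follows that the smallest and second smallest values of $F_p$ on $\Lambda\cap\{s>0\}$, counted with multiplicity, are attained and are continuous in $(p,\Lambda)$. The minimizer is continuous wherever it is unique.

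\smallskip\noindent{\it Uniqueness.} For any fixed $s_0$, almost no lattice has a nonzero vector with first coordinate $s_0$. This will show that $s_\ast$ has no atoms. It also shows that distinct vectors $z,z'\in\Lambda$ have distinct first coordinates $s,s'$. Let $g_t=\operatorname{diag}(t,t^{-1/\nu},\dots,t^{-1/\nu})$. If $s,s'>0$, then for some constant $A$
\[
F_p(g_tz)-F_p(g_tz')=At^{-2-2/\nu}+\gamma(s-s')t,
\]
which vanishes for at most one $t>0$. Hence $F_p$ has ties on $g_t\Lambda$ for only countably many $t$. Since $g_t\Lambda$ has the law of $\Lambda$, Fubini's theorem shows that ties have probability zero.

\smallskip\noindent{\it Equidistribution.} Consider the lattice
\[
\Lambda_n(p)=\Big\{\Big(\frac kN,\ N^{1/\nu}(a_l-kp_l)_{l<m}\Big):\ k,a_1,\dots,a_{m-1}\in\Z\Big\}.
\]
The equidistribution theorem for expanding horospheres states that, for absolutely continuous $p$, the pair $(p,\Lambda_n(p))$ converges in distribution to $(p,\Lambda)$. This is Theorem~4 of \citet{Marklof2010}, after passing to dual lattices and reordering coordinates, both of which preserve the invariant law. By the first two steps, the minimum of $F_p$ on $\Lambda_n(p)\cap\{s>0\}$, its location, and the gap to the second smallest value converge jointly in distribution. The limiting gap is positive.

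\smallskip\noindent{\it Comparison with $\Phi_n$.} Let $\Psi_n(k)$ be the minimum of $F_p$ over the points of $\Lambda_n(p)$ with first coordinate $k/N$. By homogeneity of $J_p$,
\[
\Psi_n(k)\,N\log n=\frac n{2k^2}\min_aJ_p(a-kp)+\gamma k\log n .
\]
We claim that, for every $p\notin\Q^m$ and $A>0$,
\begin{equation}\label{eq:compare}
\max_{k\le\sqrt n}\Big|\min\Big\{\frac{\Phi_n(k)}{N\log n},A\Big\}-\min\{\Psi_n(k),A\}\Big|\to0 .
\end{equation}
If either truncated quantity is below $A$, then $k\le C_AN$ and $\Delta_k\le C_AN^{-1/\nu}$. Since $p\notin\Q^m$, such $k$ tend to infinity with $n$, so Proposition~\ref{prop:kappa}(2) applies to them uniformly. Also $\lambda_n(k)=\gamma k\log n+O(N\log\log n)$ for $k\le C_AN$. This proves \eqref{eq:compare}.

Given $\eta>0$, choose $A$ and $\tau>0$ so that, with probability at least $1-\eta$ for large $n$, the minimum on $\Lambda_n(p)$ is below $A-\tau$ and the gap exceeds $\tau$. Take $\varepsilon<\tau/(2A)$. By \eqref{eq:compare}, with probability at least $1-2\eta$ for large $n$, the minimizer has first coordinate $\hat k_n(p)/N$, and $\hat k_n(p)$ is the only $k\le\sqrt n$ with $\Phi_n(k)\le(1+\varepsilon)\Pmin$. Theorem~\ref{thm:shared}(2) applies to almost every $p$, and both limits follow.
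\end{proof}

\begin{remark}
For Dirichlet and Pitman--Yor priors, the natural representation of \citet{Mena2025} has weights $v_j/\sum_{h\le K}v_h$, where the $v_j$ are the stick-breaking lengths. Given $K$, these weights have a positive density on the simplex. The consistency theorem of \citet{Miller2023} then gives $K=m$ a posteriori for Lebesgue-almost every $(p,\vartheta_1,\dots,\vartheta_m)$. The arithmetic behavior above is caused by the equal weights in \eqref{eq:rep}.
\end{remark}

\section{Truncation and clustering with individual indices}

We turn to Case B. The mixing measure is now the geometric process itself, so the vector of cell masses $(G(V_l))_{l\le m}$ belongs to
\[
\mathcal A_v=\Big\{\sum_{j\ge1}v(1-v)^{j-1}\boldsymbol e_{l_j}:\ l_1,l_2,\ldots\in\{1,\dots,m\}\Big\},
\]
where $\boldsymbol e_1,\dots,\boldsymbol e_m$ are the vertices of the simplex. This is a Sierpi\'nski gasket with contraction ratio $1-v$, whose pieces may overlap \citep{Broomhead2004}. Define
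\[
v_\ast=v_\ast(p)=\max\{v\in(0,1]:p\in\mathcal A_v\},\qquad h_\ast=-\log(1-v_\ast).
\]
The next proposition uses the standard greedy and covering arguments for such sets.

\begin{proposition}\label{prop:vstar}
\begin{enumerate}
\item For $v\le1/m$, the set $\mathcal A_v$ is the whole simplex. The maximum defining $v_\ast$ exists, and $1/m\le v_\ast\le\max_lp_l$. For each $\eta>0$, the point $p$ is at positive distance from $\bigcup_{v\ge v_\ast+\eta}\mathcal A_v$.
\item If $m=2$, then $v_\ast=\max(p_1,p_2)$.
\item If $m\ge3$, then $(m-2)/\log m\le1/h_\ast<m$ for almost every $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(1)} If $v\le1/m$, every point $p'$ of the simplex has a coordinate $p_l'\ge v$, and $(p'-v\boldsymbol e_l)/(1-v)$ is again in the simplex. Iterating gives an expansion of $p'$. The sum defining $\mathcal A_v$ is continuous on the compact space $[1/m,1]\times\{1,\dots,m\}^{\mathbb N}$, which gives the existence of $v_\ast$ and the last assertion. In any expansion of $p$, the first weight satisfies $v\le p_{l_1}$.

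\smallskip\noindent\textbf{(2)} Give the first weight to the larger component and all other weights to the smaller one.

\smallskip\noindent\textbf{(3)} The upper bound follows from $v_\ast\ge1/m$. Let $0<t<m^{-1/(m-2)}$. For $v\in[1-t,1]$, the sum of the first $L$ terms of an expansion is Lipschitz in $v$, uniformly in $L$ and in the digits $l_j$. The remaining terms have total weight at most $t^L$. So $\bigcup_{v\ge1-t}\mathcal A_v$ is covered by $O(m^Lt^{-L})$ balls of radius $O(t^L)$. Its $(m-1)$-dimensional measure is $O((mt^{m-2})^L)$ for every $L$, and hence zero. Therefore $1-v_\ast\ge m^{-1/(m-2)}$ for almost every $p$.
\end{proof}

By item (1), the model fits $P$ exactly for a whole interval of values of $v$, so the likelihood does not identify this parameter. The posterior nevertheless selects a single value.

\begin{theorem}\label{thm:individual}
Consider Case B, and let $k^\ast=\max_{i\le n}k_i$. For every $p$ and every $\varepsilon>0$, a posteriori,
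\[
|v-v_\ast|\le\varepsilon,\qquad
\|f_G-f_P\|_1\le\frac{C\log n}{\sqrt n},\qquad
\frac{1-\varepsilon}{h_\ast}\log n\le c_n\le k^\ast\le\frac{1+\varepsilon}{h_\ast}\log n .
\]
\end{theorem}

\begin{proof}
{\it The normalizing constant.} Write $p=\sum_jw_j^\ast\boldsymbol e_{l_j}$ with $w_j^\ast=v_\ast e^{-(j-1)h_\ast}$. Put
\[
\omega=n^{-1/2},\qquad L=\Big\lfloor\frac{\log(1/\omega)}{h_\ast}\Big\rfloor,\qquad
\zeta_j=\Big(\frac{\omega}{Lw_j^\ast}\Big)^{1/2}\quad(j\le L).
\]
Then $\sum_{j>L}w_j^\ast\le C\omega$ and $\max_j\zeta_j\le(v_\ast L)^{-1/2}\to0$. With $y_j=\theta_j-\vartheta_{l_j}$, consider the event
\[
|v-v_\ast|\le\omega,\qquad|y_j|_\infty\le\zeta_j\ \ (j\le L),\qquad
\Big|\sum_{j\le L:\ l_j=l}w_j^\ast y_j\Big|_\infty\le\omega\ \ (l\le m).
\]
On this event, $\sum_j|w_j-w_j^\ast|\le C\omega$ and $\sum_{j\le L}w_j^\ast|y_j|^2\le d\omega$. Taylor's formula gives $\|G-P\|_*\le C\omega$, so $n\KL(G)\le C$. By Lemma~\ref{lem:prior}(2) with $A=1$, the event has prior probability at least $c^{L}\omega^{1+dm}\prod_{j\le L}\zeta_j^d$. Moreover,
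\[
\sum_{j\le L}\log\zeta_j=-\frac L2\log\frac1\omega+\frac{h_\ast L^2}4+O(L\log L)=-(1+o(1))\frac{(\log n)^2}{16h_\ast}.
\]
Hence \eqref{eq:lik} yields
\begin{equation}\label{eq:evidence}
\int e^{\ell_n}\,\mathrm d\Pi\ge\exp\Big\{-(1+o(1))\frac{d(\log n)^2}{16h_\ast}\Big\}.
\end{equation}
A second use of \eqref{eq:lik} shows that $n\KL(G)\le C(\log n)^2$ a posteriori, which is the stated rate.

\smallskip\noindent{\it Large values of $v$.} If $v\ge v_\ast+\varepsilon$, Proposition~\ref{prop:vstar}(1) bounds $|u|$, and hence $\KL(G)$, away from zero. The rate just proved excludes these values.

\smallskip\noindent{\it Small values of $v$.} Fix $0<v_1<v_\ast$ and put $h_1=-\log(1-v_1)$. We have $\frac12n\KL\ge cnS^2\ge tS-1$ with $t=2(cn)^{1/2}$. The partial sums $1-(1-v)^j$ increase with $v$. So Lemma~\ref{lem:prior}(1) gives, uniformly in $v\le v_1$,
\[
\log\int e^{-n\KL/2}\,\mathrm d\Pi_{\boldsymbol w}\le1-\frac d2\sum_{j\ge1}\big(\log t-jh_1-C_{v_1}\big)_+=-(1+o(1))\frac{d(\log n)^2}{16h_1}.
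\]
Since $h_1<h_\ast$, \eqref{eq:lik} and \eqref{eq:evidence} show that $v>v_1$ a posteriori.

\smallskip\noindent{\it Clusters and indices.} We may now condition on $(v,\boldsymbol\theta)$, with $v$ arbitrarily close to $v_\ast$ and $D(G)$ small. Let $L_-=\lceil(1-\varepsilon)\log n/h_\ast\rceil$ and $L_+=\lfloor(1+\varepsilon)\log n/h_\ast\rfloor$. For $j\le L_-$ we have $nw_j\ge n^{\varepsilon/2}$. By \eqref{eq:alloc} and a union bound, all these components are occupied with probability tending to one.

By \eqref{eq:rep}, given $z_i=j$, the index $k_i$ equals $k\ge j$ with probability $v(1-v)^{k-j}$. Using \eqref{eq:alloc} again,
\[
\Pi(k^\ast>L_+\mid v,\boldsymbol\theta,\boldsymbol x)\le2n\sum_{j\ge1}w_j(1-v)^{(L_++1-j)_+}=2n(1+vL_+)(1-v)^{L_+}\to0 .
\]
Finally, $c_n\le k^\ast$ because $z_i\le k_i$.
\end{proof}

\section{Illustrations}

Table~\ref{tab:limits} lists the limits for four weight vectors. They follow from the theorems above and hold for every kernel and every choice of true atoms satisfying (A1)--(A3).

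\begin{table}[ht]
\caption{Posterior limits with a shared index and with individual indices.\label{tab:limits}}
\centering
\begin{tabular}{lccc}
\toprule
& Case A & \multicolumn{2}{c}{Case B}\\
\cmidrule(lr){2-2}\cmidrule(lr){3-4}
$p$ & $K=c_n$ & $v_\ast$ & $\lim c_n/\log n$\\
\midrule
$(0.5,\,0.5)$ & $2$ & $0.5$ & $\approx1.44$\\
$(0.51,\,0.49)$ & $100$ & $0.51$ & $\approx1.40$\\
$\big(\frac{\sqrt5-1}2,\,\frac{3-\sqrt5}2\big)$ & Fibonacci, $\asymp(n/\log n)^{1/5}$ & $\frac{\sqrt5-1}2$ & $\approx1.04$\\
$(0.5,\,0.2,\,0.2,\,0.1)$ & $10$ & $1-2^{-1/2}$ & $\approx2.89$\\
\bottomrule
\end{tabular}
\end{table}

{\it Golden weights.} All partial quotients of $(\sqrt5-1)/2$ equal one. Its convergents are ratios of consecutive Fibonacci numbers, and there are no other intermediate fractions. Corollary~\ref{cor:rates} gives the entry for Case A.

{\it Four components.} The last row has the weights used in the simulation of \citet{Mena2025}. Proposition~\ref{prop:vstar} gives $v_\ast\le0.5$. If $1-2^{-1/2}<v\le0.5$, then $w_1$ and $w_2$ both exceed $0.2$, so both must go to the first component. This is impossible, because $w_1+w_2=1-(1-v)^2>0.5$. At $v=1-2^{-1/2}$ they fill that component exactly. The remaining proportions $(0.4,0.4,0.2)$ then have an expansion, because $v<1/3$. Hence $c_n\sim2\log_2n$.

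{\it Discontinuity.} For $p=(0.9,0.09,0.01)$ we have $v_\ast=0.9$, using the digits $1,2,3,3,\dots$. By Proposition~\ref{prop:vstar}(3), almost every nearby vector has $v_\ast\le2/3$. The limit of $c_n/\log n$ is therefore a discontinuous function of the true weights.

\section{Conclusions}

The truncation indices of the geometric process have precise posterior limits under a finite mixture, and these limits describe how the true weights can be assembled from the weights that the prior allows. A shared index approximates $p$ by fractions. For almost every $p$ it then creates polynomially many occupied clusters and loses a power of $n$ in accuracy. Individual indices expand $p$ in a geometric series with the fastest possible decay. They retain a nearly parametric rate, but the number of clusters grows logarithmically for every Beta prior on $v$.

Our results require a compact parameter space and condition (A3). The normal kernel with unknown mean and variance violates (A3), because it solves the heat equation. Theorem~\ref{thm:individual} therefore identifies a mechanism for the over-clustering reported by \citet{Mena2025}, but it does not cover their location--scale experiments. The limits for that kernel remain open.

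\end{document}
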